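# On Solving a D.C. Programming Problem by Linear Programs and Two Batches of Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prismatic algorithm of Horst, Phong, Thoai and de Vries minimizes a difference of two convex functions over a compact convex set. It is sequential, and its convergence theorem gives no rate. We describe a randomized prismatic algorithm that evaluates the problem functions in only two batches and needs neither smoothness nor subgradients. It always returns a point that is $\varepsilon$-feasible and certified $\varepsilon$-optimal. In fixed dimension $n$, for data of normalized size and Lipschitz constant, the expected numbers of evaluations and of linear programs are $O(\varepsilon^{-n/2})$. No method, however sequential, has a smaller worst-case order of evaluations, whereas a single batch requires order $\varepsilon^{-n}$. More generally, for any batch sizes $N_1,\dots,N_r$ with sum $N$, the best worst-case expected error of a randomized method is of exact order $[N(1+N-\max_iN_i)]^{-1/n}$. A deterministic two-batch version uses $O(\varepsilon^{-n/2}\log(1/\varepsilon))$ evaluations.

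**Key words.** Global optimization, d.c. programming, prismatic algorithm, oracle complexity, adaptivity, Macbeath regions

## 1. Introduction

The subject of this paper is the d.c. program

$$\text{glob min } F(x):=f(x)-g(x)\quad\text{s.t. } h_j(x)\le 0\quad(j=1,\dots,J),\tag{P}$$

with convex functions $f,g,h_j:\mathbb R^n\to\mathbb R$. We put $h=\max_jh_j$, suppose that $D=\{x:h(x)\le0\}$ is nonempty and compact, and write $F^*$ for the optimal value. Differentiability is not assumed, and $D$ may have empty interior.

Horst, Phong, Thoai and de Vries (1991) solve (P) by subdividing prisms over simplices, with one linear program providing the lower bound on each prism. Their Theorem 1 states that every accumulation point of the resulting sequence is optimal. It does not say how much work a given accuracy requires, or how much of that work must be done in sequence. The second question matters when evaluations are expensive but can be run simultaneously.

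Quantitative results have since been obtained for outer approximation methods. Building on the polyhedral method of Löhne and Wagner (2017), Pirani and Ulus (2025) approximate a general convex component with error $O(k^{-1/n})$ after $k$ successive cuts. For a component of class $C^2$, Pirani (2026) bounds the number of iterations of an adaptive method by $O(\varepsilon^{-d/2})$, where $d\le n$ is the dimension spanned by the Hessian ranges. Each iteration there is a global optimization problem, whose cost is not included.

The exponent $n/2$ is classical in the approximation of convex sets (Dudley (1974), Bronshtein and Ivanov (1975)). Those constructions use projections onto the set, each of which is a convex program. The same order is attained by sequential methods; see Rote (1992) for one variable and Lotov, Bushenkov and Kamenev (2004) for convex bodies. It is also attained by the hierarchy of Arya, da Fonseca and Mount (2017), which has order $\log(1/\varepsilon)$ levels. For nonsmooth functions of several variables, we know of no earlier method that reaches this order from a bounded number of batches of function values.

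Our purpose is to show that two batches suffice. We keep the prisms and the linear programming bound of Horst et al., but replace the subdivision process and the cuts. With the dimension fixed and the data normalized as in Section 2, the results are as follows.

* A randomized method finds a certified $\varepsilon$-optimal, $\varepsilon$-feasible point from two batches. The expected numbers of function values and of linear programs are $O(\varepsilon^{-n/2})$ (Theorem 1).
* A deterministic method does the same with a factor $\log(1/\varepsilon)$ more function values (Theorem 2). We do not know whether any loss is necessary here.
* For every schedule of batch sizes, the optimal worst-case expected error is determined up to constant factors (Theorem 3). For two batches it is of order $(N_1N_2)^{-1/n}$. The lower bound also holds for methods that use subgradients.

These are complexity results. The constants grow quickly with $n$, and no claim is made about numerical efficiency.

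Section 2 explains the idea and Section 3 develops the operations. Section 4 states and analyzes the algorithm. Section 5 treats arbitrary schedules, and Section 6 shows by an example that a regular grid cannot serve as the first batch.

## 2. Outline of the Method

Let $B$ be the Euclidean unit ball, $Q=[-1,1]^n$ and $\Omega=2Q$. We call (P) *normalized* if

$$D\subset B\qquad\text{and}\qquad f,g,h\text{ are 1-Lipschitz on }\Omega .\tag{1}$$

Given a ball containing $D$, this is a matter of scaling, and all tolerances refer to the scaled problem. The Lipschitz constants need not be known beforehand. A convex function $\phi$ has Lipschitz constant at most $\max_{2\Omega}\phi-\phi(0)$ on $\Omega$, so it suffices to add the origin and the vertices of $2\Omega$ to the first batch.

An *evaluation* returns $f(x),g(x),h(x)$ at one point. A *batch* is a set of evaluations whose points are all chosen before any of their results is seen. We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ with $C$ depending only on $n$, and $a\asymp b$ if also $b\lesssim a$.

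The first batch consists of $N$ random points and a bounded number of fixed ones. From these values alone we cover $B$ by parallelepipeds, called *cells*. Each cell has a *level* $t$, which is a proven bound on the deviation of $f,g,h$ from affine functions on an enlarged copy of the cell. In a cell of level $t>\varepsilon$, a grid of $O((t/\varepsilon)^n)$ points reduces this deviation to $\varepsilon$. These grids form the second batch. Linear programs over the grid simplices then finish the computation.

The size of the second batch is thus governed by

$$W=\sum_{\text{cells}}t^n .$$

Individual levels can differ widely. On a ball of volume $1/N$ about the origin, $\|x\|^2$ deviates from affine functions by order $N^{-2/n}$, and $\|x\|$ by order $N^{-1/n}$. The main point of the analysis is that nevertheless $\mathbb EW\lesssim1/N$ for every normalized problem.

## 3. Basic Operations

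### 3.1. REGIONS OF NEAR LINEARITY

For a closed convex function $u$, an interior point $x$ of its domain and $t>0$, put

$$M^u_t(x)=\{z: u(x+z)+u(x-z)-2u(x)\le t\}.$$

This is a closed, convex, symmetric neighbourhood of the origin. Up to translation, it is the projection of a region of Macbeath (1952) of the epigraph. The following lemma is the functional form of well-known properties of such regions (cf. Ewald, Larman and Rogers (1970)).

**LEMMA 1.** *Write $M_t=M_t^u$.*

*(a) $M_{t/2}(x)\subset M_t(x)\subset2M_{t/2}(x)$.*

*(b) If $\ell$ is an affine function supporting $u$ at $x$ and $0\le\lambda\le1$, then $0\le u-\ell\le\lambda t$ on $x+\lambda M_t(x)$.*

*(c) If $y\in x+\frac1{16}M_t(x)$, then $\frac14M_t(x)\subset M_t(y)\subset4M_t(x)$.*

*Proof.* The second difference is convex in $z$ and vanishes at $0$, which gives (a).

It is unchanged by subtracting $\ell$, so assume $u\ge0=u(x)$. Then $u\le t$ on $x+M_t(x)$, and (b) follows by convexity.

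If $y-x$ and $z$ both lie in $\frac14M_t(x)$, then $u(y\pm z)\le t/2$ by (b), so $z\in M_t(y)$. Thus $y\in x+\frac14M_t(x)$ implies $\frac14M_t(x)\subset M_t(y)$. Under the hypothesis of (c) we also get $x\in y+\frac14M_t(y)$. Exchanging $x$ and $y$ proves the other inclusion. □

### 3.2. THE FIRST BATCH

Define

$$w(x)=f(x)+g(x)+h(x)+\|x\|^2,\qquad q=96n .$$

On $\Omega$ the function $w$ has Lipschitz constant $L=3+4\sqrt n$. Fix a finite set $X_0\subset\Omega$, depending only on $n$, with two properties:

* It contains the vertices of a partition of $\Omega$ into cubes of diameter at most $1/(4L)$.
* Every point of $B$ is within distance $1/(16q)$ of $X_0\cap B$.

The first batch is $X=X_0\cup\{x^1,\dots,x^N\}$, where $x^j\in\Omega$. It determines the convex interpolant

$$\hat w(x)=\min\Big\{\sum_{y\in X}\lambda_yw(y):\ \sum_{y\in X}\lambda_yy=x,\ \sum_{y\in X}\lambda_y=1,\ \lambda\ge0\Big\}.\tag{LP1}$$

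We have $\hat w=w$ on $X$ and $w\le\hat w\le w+\frac14$ on $\Omega$. Outside $\Omega$, $\hat w=+\infty$.

From now on we write $M_t=M^w_t$ and $\hat M_t=M^{\hat w}_t$. The regions $M_t$ are unknown to the algorithm. Membership in $\hat M_t(y)$, for $y\in X$, is decided by two linear programs with no new evaluation.

Since $\hat w\ge w$ with equality on $X$, and since $w$ contains the term $\|x\|^2$,

$$\hat M_t(y)\subset M_t(y)\subset\sqrt{t/2}\,B\qquad(y\in X\cap\operatorname{int}\Omega).\tag2$$

The second inclusion holds at every point of $\mathbb R^n$. For $y\in X_0\cap B$ and $\|z\|\le\frac1{16}$, the second difference of $\hat w$ is at most $6\|z\|+2\|z\|^2+\frac12<1$. Hence

$$\tfrac1{16}B\subset\hat M_1(y)\qquad(y\in X_0\cap B).\tag3$$

### 3.3. CONSTRUCTION AND SUBDIVISION OF CELLS

A *frame* of a symmetric convex body $M$ is a nonsingular $n\times n$ matrix $V$ whose columns lie in $M$ and which satisfies $M\subset6VQ$. Frames are found by the volume-increasing exchanges of Lenstra (1983), here carried out with membership tests.

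**LEMMA 2.** *Let $V_0$ be nonsingular with columns in $M$, and suppose $M\subset192V_0Q$. Then $O(1)$ membership tests yield a frame of $M$.*

*Proof.* Start with $V=V_0$ and test the points $Vm$ with $m\in n^{-1}\mathbb Z^n$ and $2\le\|m\|_\infty\le4$. If one lies in $M$, substitute it for a column $i$ with $|m_i|\ge2$, and repeat. Each exchange at least doubles $|\det V|$, which never exceeds $n!\,192^n|\det V_0|$. So the process stops after $O(1)$ tests.

Suppose that $M\not\subset6VQ$ at the end. Then $Vz\in M$ for some $z$ with $\|z\|_\infty=6$. Choose $m\in n^{-1}\mathbb Z^n$ with $\|2m-z\|_1\le1$. Then $2\le\|m\|_\infty\le4$ and $Vm=\frac12Vz+\frac12V(2m-z)\in M$, a contradiction. □

A *node* is a pair $(y,t)$, generated as described below, with $y\in X$ and $t\in\mathcal T=\{1,\frac12,\frac14,\dots\}$. It carries a frame $V$ of $\hat M_t(y)$, and its *cell* is $Z(y,t)=y+\frac1{16n}VQ$. Since $VQ\subset n\hat M_t(y)$,

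$$y+\tfrac1q\hat M_t(y)\subset Z(y,t)\subset y+\tfrac1{16}\hat M_t(y).\tag4$$

The *roots* are the nodes $(y,1)$ with $y\in X_0\cap B$. By (2) and (3), Lemma 2 applies to them with $V_0=I/16$. By (3) and (4), their cells cover $B$.

To subdivide a node $(y,t)$, cut each edge of its cell into $q$ equal parts. This gives $q^n$ closed *boxes*. The node is *saturated* if every box contains one of $x^1,\dots,x^N$. In that case each box generates a *child* $(x^j,t/2)$, where $j$ is the smallest index with $x^j$ in the box. A child generated several times is kept only once.

**LEMMA 3.** *A frame for a child can be computed by $O(1)$ linear programs. The cell of the child contains every box that generates it. For every node $(y,t)$, the set $y+\frac1{16}M_t(y)$ lies in $A:=\frac54B$.*

*Proof.* Let the box $b$ of $(y,t)$ generate $(y',t/2)$. By (4) and Lemma 1,

$$\tfrac18\hat M_t(y)\subset\hat M_{t/2}(y')\subset4\hat M_t(y).\tag5$$

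So Lemma 2 applies with $V_0=V/8$. Next,

$$b-b\subset\tfrac1{8q}\hat M_t(y)\subset\tfrac1q\hat M_{t/2}(y').$$

As $y'\in b$, (4) gives $b\subset Z(y',t/2)$. The last assertion follows from (2) and (4) along a path from a root, because $\frac1{16}\sum_{t\in\mathcal T}\sqrt{t/2}<\frac14$. □

### 3.4. THE SECOND BATCH AND LOWER BOUNDS

Let $(y,t)$ be a node and $\varepsilon>0$. Put $k=\lceil t/\varepsilon\rceil$. Cut each edge of $Z(y,t)$ into $k$ equal parts, and triangulate each of the $k^n$ pieces into $n!$ simplices without adding vertices. For $\phi\in\{f,g,h\}$, assign a value to each vertex $x$ as follows.

* If $t>\varepsilon$, use the true value $\phi(x)$. This takes $(k+1)^n\le(3t/\varepsilon)^n$ evaluations.
* If $t\le\varepsilon$, use $\sum_{y'\in X}\lambda_{y'}\phi(y')$, where $\lambda$ solves (LP1) at $x$. This takes no evaluation.

For each simplex $U$, let $\phi_U$ be the affine function having the assigned values at the vertices of $U$.

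**LEMMA 4.** *We have $0\le\phi_U-\phi\le\varepsilon/2$ on $U$.*

*Proof.* The assigned values are at least the true ones, so $\phi_U\ge\phi$ on $U$.

Write $\hat M=\hat M_t(y)$, and let $\tilde\phi$ be $\phi$ minus an affine function supporting it at $y$. The second differences of $\phi$ are at most those of $w$. Hence $0\le\tilde\phi\le t$ on $y+\hat M$, by (2) and Lemma 1(b).

If $x,x'\in U$, then $x'-x\in\frac1{8k}\hat M$, and so $x+4k(x'-x)\in y+\hat M$. Convexity gives $\tilde\phi(x')-\tilde\phi(x)\le t/(4k)\le\varepsilon/4$. Interpolation of the true values therefore has error at most $\varepsilon/4$.

It remains to bound the error of the values used when $t\le\varepsilon$. At a vertex $x=y+z$ we have $z\in\frac1{16}\hat M$ and $w(y+z)\ge2w(y)-w(y-z)$. Thus

$$\hat w(x)-w(x)\le\hat w(y+z)+\hat w(y-z)-2\hat w(y)\le t/16\le\varepsilon/16 .$$

The left side is the sum of the errors made for $f,g,h$ and $\|\cdot\|^2$. These are nonnegative, so each is at most $\varepsilon/16$. □

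Let $\tilde D=\{(x,s):x\in D,\ f(x)\le s\}$, and let $T=U\times\mathbb R$ be the prism over $U$. By Lemma 4, the inequalities $f_U(x)-\varepsilon/2\le s$ and $h_U(x)\le\varepsilon/2$ are valid on $T\cap\tilde D$. With these two cuts, the bounding program of Horst et al. (1991) becomes

$$\beta(U)=\min\{s-g_U(x):\ (x,s)\in T,\ f_U(x)-\varepsilon/2\le s,\ h_U(x)\le\varepsilon/2\}.\tag{LP2}$$

If it is infeasible, then $U\cap D=\emptyset$ and we delete the prism. Otherwise let $z_U$ be the $x$-part of a solution. Lemma 4 gives

$$\beta(U)\le\inf_{U\cap D}F,\qquad F(z_U)\le\beta(U)+\varepsilon,\qquad h(z_U)\le\varepsilon/2 .\tag6$$

The size of (LP2) depends only on $n$. The program (LP1) has $n+1$ equations and $N+O(1)$ variables.

## 4. The Algorithm

The input consists of an integer $N\ge2$ and a tolerance $\varepsilon>0$. Ties are broken by fixed rules.

**Step 1 (first batch).** Draw $x^1,\dots,x^N$ independently and uniformly from $\Omega$. Evaluate at the points of $X$.

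**Step 2 (subdivision).** Process the nodes level by level, starting with the roots. Declare $(y,t)$ a *leaf* if $t\le N^{-2/n}$ or if it is not saturated. Otherwise generate its children. Let $W$ be the sum of $t^n$ over all leaves.

**Step 3 (second batch).** Triangulate the cells of the leaves as in Section 3.4. Evaluate at all vertices belonging to leaves with $t>\varepsilon$.

**Step 4 (bounding).** Solve (LP2) for every simplex. Return the least bound $\beta=\beta(U)$ and the corresponding point $z=z_U$.

**THEOREM 1.** *Let (P) be normalized.*

*(a) For every outcome of the sampling, the algorithm stops after two batches, and*

$$\beta\le F^*,\qquad F(z)\le\beta+\varepsilon,\qquad h(z)\le\varepsilon .\tag7$$

*In particular, for any sequence of runs with $\varepsilon\to0$, every accumulation point of the outputs is an optimal solution of (P).*

*(b) The first batch has $N+O(1)$ points. The second has at most $3^nW\varepsilon^{-n}$ points, where $W$ does not depend on $\varepsilon$ and*

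$$\mathbb EW\lesssim1/N .$$

*The expected number of linear programs is $O(N+N^{-1}\varepsilon^{-n})$.*

*Hence, for $\varepsilon\le1$ and $N=\lceil\varepsilon^{-n/2}\rceil+1$, the expected numbers of evaluations and of linear programs are $O(\varepsilon^{-n/2})$.*

The proof needs two lemmas. The first says that small regions can have high levels only on small sets. It bounds all levels at once, which avoids a logarithmic loss. The idea of charging a small region to its large polar goes back, in polytope approximation, to Arya, da Fonseca and Mount (2012).

**LEMMA 5.** *For all $v>0$ and $a>0$,*

$$\sum_{t\in\mathcal T}t^n\operatorname{vol}\{x\in A:\operatorname{vol}M_t(x)\le v\}\lesssim v^2,\tag8$$

$$\sum_{t\in\mathcal T}t^n\int_Ae^{-a\operatorname{vol}M_t(x)}\,dx\lesssim a^{-2}.\tag9$$

*Proof.* Replace $w$ by $x\mapsto\min_{y\in\Omega}(w(y)+L\|x-y\|)$. This function is convex and $L$-Lipschitz on $\mathbb R^n$, and it agrees with $w$ on $\Omega$. The regions in question do not change, since $A+\sqrt{1/2}\,B\subset\operatorname{int}\Omega$. Define

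$$\Lambda(x,p)=\{y:w(y)-p^Ty\le w(x)-p^Tx\},$$

$$G=\{(x,p)\in A\times LB:\ \operatorname{vol}\Lambda(x,p)\le(2n+2)^nv\}.$$

We estimate the measure of the Borel set $G$ in two ways.

*Fixed $p$.* The sets $\Lambda(x,p)$ are sublevel sets of one function, so they are nested. The union of those of volume at most $(2n+2)^nv$ therefore has volume at most $(2n+2)^nv$. Since $x\in\Lambda(x,p)$, this union contains every $x$ with $(x,p)\in G$. Integration over $p$ gives

$$\operatorname{vol}G\lesssim v.\tag{10}$$

*Fixed $x$.* Let $t=\tau(x)$ be the largest level for which $M=M_t(x)$ has volume at most $v$. Consider the $t$-subdifferential

$$K=\{p:\ w(y)\ge w(x)+p^T(y-x)-t\ \text{ for all }y\}\subset LB .$$

Its support function at $z$ is $\inf_{\lambda>0}[w(x+\lambda z)-w(x)+t]/\lambda$ (Rockafellar (1970), Section 23).

We claim that $K-K\supset tM^\circ$, where $M^\circ$ is the polar of $M$. For this claim we may subtract a supporting affine function and assume $w\ge0=w(x)$. If $z$ is on the boundary of $M$, then $w(x+z)+w(x-z)=t$. For $\lambda\le1$ the quotient above is at least $t\ge w(x+z)$. For $\lambda\ge1$ it is at least $w(x+z)$ by convexity. Adding the estimates for $z$ and $-z$ shows that the support function of $K-K$ is at least $t$ on the boundary of $M$. This proves the claim.

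The centroid $p_0$ of $K$ satisfies $K-K\subset(n+1)(K-p_0)$ (see Schneider (2014)). Hence, for every

$$p\in p_0+\tfrac t{2n+2}M^\circ,\tag{11}$$

we have $p+\frac t{2n+2}M^\circ\subset K$. If $y\in\Lambda(x,p)$, then $(p'-p)^T(y-x)\le t$ for all $p'\in K$, and therefore $y-x\in(2n+2)M$. Thus $(x,p)\in G$ for every $p$ in (11).

By John's ellipsoid theorem, $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\gtrsim1$. So the set in (11) has volume $\gtrsim\tau(x)^n/v$. Comparison with (10) yields

$$\int_A\tau(x)^n\,dx\lesssim v^2 .$$

Since $\sum_{t\in\mathcal T,\,t\le\tau(x)}t^n\le2\tau(x)^n$, this proves (8). Multiplying (8) by $ae^{-av}$ and integrating over $v>0$ gives (9). □

Put $\delta=1/(16q^2)$. For $x\in A$ and $t\in\mathcal T$, call a set $Y$ *dense at* $(x,t)$ if it meets $\xi+\delta M_t(x)$ for every $\xi\in x+\frac12M_t(x)$. The use of Macbeath regions to control a random convex hull, as in the next lemma, follows Bárány and Larman (1988).

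**LEMMA 6.** *(a) The probability that $m$ independent uniform points of $\Omega$ are not dense at $(x,t)$ is $O(e^{-cm\operatorname{vol}M_t(x)})$, where $c>0$ depends only on $n$.*

*(b) Let $Y\subset\{x^1,\dots,x^N\}$ be dense at a node $(y,t)$. Then the node is saturated, and $Y$ meets every box that generates it.*

*Proof.* (a) Write $M=M_t(x)$. By a volume comparison, $x+\frac12M$ is covered by at most $(1+2/\delta)^n$ sets $\xi_i+\frac\delta2M$ with $\xi_i\in x+\frac12M$. These sets lie in $\Omega$, and each set $\xi+\delta M$ in the definition contains one of them. A union bound proves (a).

(b) Write $M=M_t(y)$. Given a direction $e$, let $z$ maximize $e^Tz$ on $M$. There is a point $y'\in Y$ in $y+\frac38z+\delta M$. It satisfies $y'\in y+\frac12M$ and $e^T(y'-y)\ge\frac14e^Tz$. As $e$ is arbitrary, the convex hull of $Y\cap(y+\frac12M)$ contains $y+\frac14M$.

Let $\ell$ support $w$ at $y$. By Lemma 1(b), $w-\ell\le t/2$ on $y+\frac12M$, and hence $\hat w-\ell\le t/2$ on $y+\frac14M$. Therefore

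$$\tfrac14M\subset\hat M_t(y).\tag{12}$$

By (4) and (12), a box of $(y,t)$ with centre $\xi$ contains $\xi+q^{-2}\hat M_t(y)\supset\xi+\delta M$. A box that generates $(y,t)$, with centre $\xi$, contains $\xi+\frac14q^{-2}\hat M_t(y)\supset\xi+\delta M$, by (4), (5) and (12). In both cases $\xi\in Z(y,t)\subset y+\frac12M$; in the second case this uses Lemma 3. So both kinds of box meet $Y$. □

*Proof of Theorem 1.* (a) Step 2 visits finitely many levels, each with finitely many nodes. The root cells cover $B$, and by Lemma 3 the cell of a subdivided node is covered by the cells of its children. So the simplices of Step 3 cover $B\supset D$, and (7) follows from (6). The statement on accumulation points follows by continuity.

(b) The batch sizes were given in Section 3. To estimate $W$, we distinguish three kinds of leaves.

Leaves with $t\le N^{-2/n}$ all belong to one level, and there are at most $N$ of them. They contribute at most $1/N$.

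There are $O(1)$ roots. By (2), (3) and Lemma 6, each is unsaturated with probability exponentially small in $N$. Their expected contribution is $O(1/N)$.

Any other leaf is an unsaturated node $(x^j,t)$ with $x^j\in A$. By Lemma 6(b), the other $N-1$ random points are not dense at $(x^j,t)$. The regions $M_t$ do not depend on the sample, so we may condition on $x^j$ and apply Lemma 6(a). By (9), the expected contribution of these leaves is

$$\lesssim N\sum_{t\in\mathcal T}t^n\int_Ae^{-c(N-1)\operatorname{vol}M_t(x)}dx\lesssim\frac N{(N-1)^2}\lesssim\frac1N .$$

This proves $\mathbb EW\lesssim1/N$.

Next we count nodes. If $(x^j,t)$ is a child, then a box generating it contains none of $x^1,\dots,x^{j-1}$. By Lemma 6(b), these points are not dense at $(x^j,t)$. For $j\ge2$, Lemma 6(a) and (9) bound the probability of this event by a constant times

$$\int_Ae^{-c(j-1)\operatorname{vol}M_t(x)}dx\lesssim\min\{1,\ t^{-n}(j-1)^{-2}\}.$$

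Summing over $j$, the expected number of nodes at level $t$ is $O(t^{-n/2})$. Only levels $t>\frac12N^{-2/n}$ occur, so the expected total is $O(N)$.

Each node requires $O(1)$ programs (LP1), including those of Section 3.4. A leaf requires $n!\lceil t/\varepsilon\rceil^n\lesssim1+(t/\varepsilon)^n$ programs (LP2). The expected total is therefore $O(N+\varepsilon^{-n}\mathbb EW)$. □

**REMARK.** If a point $x^0$ with $h(x^0)=-\eta<0$ is known, exact feasibility costs no further evaluation. The point $z'=(\eta z+\varepsilon x^0)/(\eta+\varepsilon)$ lies in $D$, and (1) and (7) give $F(z')\le\beta+(1+5/\eta)\varepsilon$.

The sample can also be fixed once for all problems.

**THEOREM 2.** *For every $N\ge2$ there are points $x^1,\dots,x^N\in\Omega$ for which $W\lesssim(\log N)^2/N$ on every normalized problem. Hence, for $\varepsilon\le\frac12$, a deterministic method achieves (7) with $O(\varepsilon^{-n/2}\log(1/\varepsilon))$ evaluations in two batches.*

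*Proof.* Let $\mu$ be the uniform probability measure on $\Omega$. Ellipsoids have finite VC dimension. The relative approximation theorem (Li, Long and Srinivasan (2001); see also Har-Peled and Sharir (2011)) therefore gives $N$ points and a number $\pi_N\asymp(\log N)/N$ such that

$$\big|N^{-1}\#\{j:x^j\in E\}-\mu(E)\big|\le\tfrac12\max\{\mu(E),\pi_N\}$$

for every ellipsoid $E$. By John's theorem, there is $v\asymp(\log N)/N$ with two properties:

* The points are dense at $(x,t)$ whenever $\operatorname{vol}M_t(x)\ge v$.
* A centrally symmetric convex body of volume at most $4^nv$ contains $O(\log N)$ of them.

Leaves at the last level contribute at most $1/N$ to $W$. By Lemma 6(b), every other leaf $(y,t)$ has $\operatorname{vol}M_t(y)<v$. If a root is such a leaf, then $v\gtrsim1$ by (2) and (3). So the roots contribute $O(v)$.

For each remaining leaf put $R=y+\frac1{16}M_t(y)\subset A$. If $x\in R$, Lemma 1(c) gives

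$$\operatorname{vol}M_t(x)\le4^n\operatorname{vol}M_t(y)\le4^nv,\qquad y\in x+M_t(x).$$

Thus $\int_Rdx/\operatorname{vol}M_t(x)\ge64^{-n}$, and each $x$ lies in $O(\log N)$ sets $R$ of a given level. These leaves contribute

$$\lesssim\log N\sum_{t\in\mathcal T}t^n\int_{\{x\in A:\ \operatorname{vol}M_t(x)\le4^nv\}}\frac{dx}{\operatorname{vol}M_t(x)} .$$

By (8), the part of the sum with $v'/2<\operatorname{vol}M_t(x)\le v'$ is $O(v')$. Summing over $v'=2^{-i}4^nv$, $i\ge0$, gives $W\lesssim v\log N$. Finally, take $N\asymp\varepsilon^{-n/2}\log(1/\varepsilon)$. □

## 5. Arbitrary Batch Schedules

Let $N_1,\dots,N_r$ be positive integers. A method *with schedule* $(N_1,\dots,N_r)$ makes $r$ successive batches, the $i$th of at most $N_i$ points, and then returns a point $z$. It may be randomized, and its computations are unrestricted. Its *error* is $\max\{F(z)-F^*,h(z),0\}$.

Let $e(N_1,\dots,N_r)$ be the infimum, over these methods, of the worst expected error on normalized problems. In this section we put

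$$N=\sum_iN_i,\qquad m=1+N-\max_iN_i .$$

**THEOREM 3.** *With constants depending only on $n$, and not on $r$,*

$$e(N_1,\dots,N_r)\asymp(Nm)^{-1/n}.$$

*The lower bound remains valid if an evaluation reveals the germs of $f,g,h$ at the point, and hence all their subgradients.*

Thus one batch gives order $N^{-1/n}$, and two batches give order $(N_1N_2)^{-1/n}$. Two equal batches give order $N^{-2/n}$, the same as $N$ successive single evaluations.

*Proof. Upper bound.* Suppose first that $m\le4|X_0|+9$. Evaluate at a fixed set of at most $N$ points of $B$ with covering radius $\rho\lesssim N^{-1/n}$. Among the points with $h\le\rho$, return one with the least value of $F$. Some point is within distance $\rho$ of a minimizer, so the error is at most $2\rho$.

Now let $m>4|X_0|+9$. Split the schedule into an initial and a final part, with totals $P_1,P_2\ge(m-1)/4$, as follows. If the largest batch has at least $N/2$ points, cut just before or just after it, whichever separates more points from it. Otherwise cut where the partial sums first reach $N/4$. In both cases $P_1P_2\ge N(m-1)/8$.

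Use the initial part for Step 1, with $P_1-|X_0|$ random points. This number is at least $2$ and is $\gtrsim P_1$. After Step 2, choose $\varepsilon=3(W/P_2)^{1/n}$. Then Step 3 fits into the final part. By Theorem 1 and Jensen's inequality, the expected error is at most

$$\mathbb E\varepsilon\lesssim(P_1P_2)^{-1/n}\lesssim(Nm)^{-1/n}.$$

*Lower bound.* We use the customary device of a hidden local perturbation (cf. Nemirovsky and Yudin (1983)), applied on two scales.

Let $h(x)=\|x\|-1$ and $\kappa=1/(4\sqrt n)$. Choose $3m$ disjoint closed balls $B_i=a_i+2\rho B$ in $B$, with $\rho\gtrsim m^{-1/n}$. Choose $y_i$ uniformly in $a_i+\rho B$ and $I$ uniformly in $\{1,\dots,3m\}$, all independently. Put $\gamma=\rho\,(m/2N)^{1/n}<\rho$ and

$$\begin{aligned}f(x)&=\kappa\|x\|^2-\kappa\sum_i(\rho-\|x-y_i\|)_+^2,\\ g(x)&=f(x)+2\kappa\rho\,(\gamma-\|x-y_I\|)_+ .\end{aligned}\tag{13}$$

Near $B_i$, the function $f$ is an affine function plus $\kappa\chi(\|x-y_i\|)$, where $\chi(s)=s^2-(\rho-s)_+^2$ is convex and nondecreasing for $s\ge0$. Near $B_I$, the function $g$ has the same form with $\chi(\max\{s,\gamma\})$ in place of $\chi(s)$. So $f$ and $g$ are locally convex, hence convex. Their subgradients at points of $B_i$ lie in $2\kappa B_i$, so (1) holds.

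We have $F^*=-2\kappa\rho\gamma$, while $F=0$ outside $y_I+\gamma B$.

Fix the random choices of the method, and consider its run on the reference problem in which $g$ is replaced by $f$. This run is independent of $I$. Call an index $i$ *hit* if an evaluation point or the output of this run lies in $y_i+\gamma B$. If $I$ is not hit, then the run on (13) is identical and has error at least $2\kappa\rho\gamma$.

Fix a largest batch. The evaluations outside it and the output together visit at most $m$ of the balls $B_i$. Any other hit is made by the largest batch in a ball not visited before.

Given the answers preceding that batch, the points $y_i$ in unvisited balls are still uniformly distributed. Each point of the batch lies in at most one ball, so it makes such a hit with probability at most $(\gamma/\rho)^n$. The expected number of hit indices is therefore at most

$$m+N(\gamma/\rho)^n=\tfrac32m .$$

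So $I$ is hit with probability at most $\frac12$. Averaging over the random choices of the method, we find a fixed instance on which, with probability at least $\frac12$, the error is at least

$$2\kappa\rho\gamma=2\kappa\rho^2(m/2N)^{1/n}\gtrsim(Nm)^{-1/n}.\qquad\square$$

**REMARK.** The proof also covers methods with a random number of evaluations. Suppose a method always has error at most $\varepsilon$ and, on every normalized problem, uses at most $N/4$ evaluations on average. If it is stopped after $N$ evaluations, it still succeeds with probability at least $\frac34$. The last display, with $m=N$, gives $N\gtrsim\varepsilon^{-n/2}$. Hence the expected number of evaluations in Theorem 1 has optimal order.

## 6. An Illustrative Example

It is natural to try a regular grid as the first batch. For $n\ge2$ this loses a power of $N$, however the second batch is chosen.

Let the first batch be $\lambda\mathbb Z^n\cap\Omega$, with $\lambda\asymp N^{-1/n}$, and let the second batch have $N$ points, where $N$ is large. The slab $0<x_1<\lambda$ contains no point of the first batch. Put $H(x_1)=(x_1-\lambda/2)^2/\lambda$ on $[0,\lambda]$, and continue $H$ by its tangents. The function

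$$\kappa\,\big(H(x_1)+x_2^2+\dots+x_n^2\big)$$

is convex and 1-Lipschitz on $\Omega$. In the coordinates $\xi=((x_1-\lambda/2)/\sqrt\lambda,\,x_2,\dots,x_n)$, it equals $\kappa\|\xi\|^2$ on the slab, which becomes $|\xi_1|<\sqrt\lambda/2$.

In these coordinates, the part of the slab inside $B$ contains $m'\asymp\lambda^{-(n-1)/2}$ disjoint balls of radius $2\rho$, where $\rho=\sqrt\lambda/8$. For large $N$ we have $4\le m'\le N$. Make the perturbations (13) in these balls, with $(\gamma/\rho)^n=m'/(4N)$. The new subgradients are gradients of the unperturbed function at points of the same balls, so the problem is still normalized.

The first batch visits none of the balls. The second batch and the output hit at most $m'/4+1\le m'/2$ indices on average. As in Theorem 3, the worst-case expected error is at least

$$\kappa\rho\gamma\gtrsim\lambda\,(m'/N)^{1/n}\asymp N^{-(3n+1)/(2n^2)} .$$

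For $n=2$ this is $N^{-7/8}$, whereas a random first batch achieves order $N^{-1}$.
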